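# Maximal inequalities for determinantal sampling at the scale of the design variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a fixed-size sampling design, the Sen–Yates–Grundy formula writes the variance of a Horvitz–Thompson estimator as an integral over pairs of units. For fixed-size determinantal designs with Hermitian kernel, we show that the same measure on pairs also bounds suprema. In every seminorm, the expected sampling error is at most $C\log N$ times that of independent Poisson swaps of pairs with the same covariance, where $N$ is the population size. Ossiander's bracketing inequality holds with this measure and with no logarithmic loss. Under Lindeberg, entropy and covariance conditions, a functional central limit theorem follows at the rate of the design, which may be faster than root-$n$. This also answers two questions of Chambaz, Joly and Mary.

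## 1 Introduction

A data set $O_1,\dots,O_N$ is too large to be analyzed, so $n$ observations are drawn from it by a survey sampling design. The empirical measure $P_N$ is then replaced with the Horvitz–Thompson measure $P_n^{HT}$. To study an estimator built on $P_n^{HT}$, such as the targeted minimum loss estimator (TMLE) of Chambaz, Joly and Mary (2018), one must control $(P_n^{HT}-P_N)f$ uniformly over a class of functions $f$.

Determinantal designs are attractive because they can make the variance of this error very small, even of smaller order than $1/n$ (Loonis and Mary, 2019; Bardenet and Hardy, 2020; Tran et al., 2026). The available uniform results capture only part of this gain. Chambaz, Joly and Mary obtain a functional central limit theorem (CLT) at rate $\sqrt n$ from the results of Soshnikov (2002) and Pemantle and Peres (2014). They need entropy in the supremum norm and a ratio $n/N$ that vanishes slowly. They ask whether the condition on $n/N$ can be dropped, and whether $L^2$ brackets can be used instead.

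Behind these questions is a broader one: if a determinantal design reduces variances, does it reduce suprema accordingly? We show that it does, for every fixed-size determinantal design with Hermitian kernel. For arbitrary classes we lose a factor $\log N$ (Theorem 1). For classes controlled by $L^2$ brackets we lose only a universal constant (Theorem 2). Neither result restricts the inclusion probabilities or the decay of the kernel.

The main obstacle is that $L^2$ brackets call for truncation. Here one must truncate differences between pairs of units, and the truncated sum is no longer a function of the sample. We therefore truncate inside the determinant, and chain with complex amplitudes in place of probabilities.

Section 2 introduces the measure on pairs. Section 3 states the maximal inequalities. Section 4 derives functional CLTs and returns to the TMLE. Section 5 treats an example, that of functions of a summary measure. Section 6 contains the proofs.

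## 2 Determinantal designs and their measure on pairs

Throughout, $\mu g$ or $\mu[g]$ stands for $\int g\,d\mu$. The letter $C$ denotes a universal constant that may change from line to line. We assume $N\ge2$. Except in Section 4.2 and its proof, the data are fixed and expectations refer to the design.

### 2.1 The designs

Let $K$ be an $N\times N$ Hermitian projection matrix of rank $n$. The determinantal design with kernel $K$ draws a set $S\subset\{1,\dots,N\}$ of size $n$ such that $P(I\subset S)=\det K_{I,I}$ for all $I$. Set $\eta_i=\mathbf 1\{i\in S\}$. The first and second order inclusion probabilities are
$$\pi_i=K_{ii},\qquad \pi_{ij}=\pi_i\pi_j-|K_{ij}|^2 .$$
For $y\in\mathbb R^N$, let
$$X(y)=\sum_{i=1}^N(\eta_i-\pi_i)y_i .$$
If $y_i=f(O_i)/(N\pi_i)$, then $X(y)=(P_n^{HT}-P_N)f$.

### 2.2 The measure on pairs

Let $\mathcal E$ be the set of ordered pairs $e=(i,j)$ with $i\ne j$ and $K_{ij}\neq0$. Write $\bar e=(j,i)$, and call a subset of $\mathcal E$ symmetric if it is stable under $e\mapsto\bar e$. Define
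$$\nu_e=\tfrac12(\pi_i\pi_j-\pi_{ij})=\tfrac12|K_{ij}|^2,\qquad \nabla y(e)=y_j-y_i .$$
Since $K^2=K$, both marginals of $\nu$ equal $\pi_i(1-\pi_i)/2$. In particular, $\nu_e\le1/8$ and $\nu(\mathcal E)\le n/2$. The formula of Sen (1953) and Yates and Grundy (1953) reads
$$\operatorname{Var}X(y)=\nu|\nabla y|^2. \tag{1}$$
We will often use that $\nu[\mathbf 1_A\nabla y]=0$ when $A$ is symmetric.

**Poisson swaps.** For $e=(i,j)$, let $z_e\in\mathbb R^N$ have entry $1$ at $j$, entry $-1$ at $i$, and zeros elsewhere. Let $(\xi_e)$ be independent Poisson variables with means $(\nu_e)$, and set
$$Z=\sum_{e\in\mathcal E}\xi_ez_e .$$
By (1), $Z$ has the same mean and covariance as $\eta-\pi$. Its law depends only on the inclusion probabilities of orders one and two.

**Brackets.** The envelope of a bounded set $\mathcal Y\subset\mathbb R^N$ is $G=\sup_{y\in\mathcal Y}|\nabla y|$. The oscillation of a subset $c$ is $\Delta_c=\sup_{y,y'\in c}|\nabla(y-y')|$. Both are functions on $\mathcal E$.

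Let $\mathcal N(\varepsilon)$ be the least number of cells in a partition of $\mathcal Y$ such that $\nu\Delta_c^2\le\varepsilon^2$ for every cell $c$. This is the bracketing number of $\nabla\mathcal Y$ in $L^2(\nu)$. Put $\mathcal H(\varepsilon)=1+\log\mathcal N(\varepsilon)$.

## 3 Maximal inequalities

Section 3.1 deals with arbitrary classes and Section 3.2 with classes controlled by brackets. Both results follow from the chaining bound of Section 3.3.

### 3.1 Comparison with Poisson swaps

**Theorem 1.** *For every Hermitian projection kernel $K$ and every seminorm $\|\cdot\|$ on $\mathbb R^N$,*
$$E\|\eta-\pi\|\le C\log N\;E\|Z\| .$$

Equivalently, for vectors $y_1,\dots,y_N$ in any normed space,
$$E\Big\|\sum_i(\eta_i-\pi_i)y_i\Big\|\le C\log N\;E\Big\|\sum_{(i,j)\in\mathcal E}\xi_{(i,j)}(y_j-y_i)\Big\| .$$
The sum on the right has independent terms, so symmetrization, uniform entropy bounds and matrix inequalities apply to it. For instance, in a space with type 2 constant $T_2$, the left side is at most $CT_2\log N\,(\nu\|\nabla y\|^2)^{1/2}$. This is a vector-valued form of (1).

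The theorem is not a consequence of second moments. Take $N=2r$ with $r$ a power of two, and select one unit from each of $r$ strata of size two. Independent selections give a determinantal design. Now make the selections according to a uniformly chosen row of a Hadamard matrix, multiplied by a random sign. The $\pi_i$ and $\pi_{ij}$ do not change. Let $\|v\|$ be the maximum of $|\sum_k h_k(v_{2k}-v_{2k-1})|$ over the rows $h$. The second design has $\|\eta-\pi\|=r$, whereas $E\|Z\|=O(\sqrt{r\log r})$.

General comparison theorems are known when the reference vector is Gaussian (Talagrand, 2021; van Handel, 2025), or log-concave or a Rademacher series (arXiv:2612.36381). The vector $Z$ is none of these. Theorem 1 is an upper bound only, and we do not know whether its logarithm can be removed.

### 3.2 A bracketing inequality

**Theorem 2.** *Let $K$ be a Hermitian projection kernel, $\delta>0$, and $\mathcal Y\subset\mathbb R^N$ a bounded set such that $\operatorname{Var}X(y)\le\delta^2$ for all $y\in\mathcal Y$. Then*
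$$E\sup_{y\in\mathcal Y}|X(y)|\le C\int_0^\delta\sqrt{\mathcal H(\varepsilon)}\,d\varepsilon+C\,\nu\Big[G\,\mathbf 1\big\{G>\delta/\sqrt{\mathcal H(\delta)}\big\}\Big].$$

This is the inequality of Ossiander (1987) for independent observations, as stated in van der Vaart (1998, Lemma 19.34), with $\nu$ replacing the law of the observations.

The closest earlier result is the Bernstein inequality of Breuer and Duits (2014), extended by Bardenet et al. (2024), who deduce uniform bounds over finite-dimensional classes. It involves the true variance, but gives Gaussian tails only up to deviations of order $\operatorname{Var}X(y)/\max_i|y_i|$. It therefore does not reach the scale of the standard deviation when the latter is much smaller than $\max_i|y_i|$. Theorem 2 involves no supremum norm, either of $y$ or of $\nabla y$.

### 3.3 The underlying chaining bound

**Proposition 3.** *Let $K$ be a Hermitian projection kernel, $\mathcal Y\subset\mathbb R^N$ a bounded set, $s_0>0$ and $s_l=2^{-l}s_0$. For $0\le l\le L$, let $\mathcal P_l$ be an at most countable partition of $\mathcal Y$. Attach to each cell $c\in\mathcal P_l$ a vector $y_c\in\mathbb R^N$, a symmetric set $A_c\subset\mathcal E$ and a cost $\kappa_c\ge1$. Assume that:*

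- *$\mathcal P_0$ has a single cell, with $y_c=0$ and $A_c=\{G\le s_0\}$;*
- *$\sum_{c\in\mathcal P_l}e^{-\kappa_c}\le1$ for every $l$;*
- *whenever $y\in c\in\mathcal P_l$,*
$$|\nabla(y-y_c)|\le s_l\ \text{ on }A_c,\qquad s_l^{-2}\,\nu\big[|\nabla(y-y_c)|^2\mathbf 1_{A_c}\big]+\nu(\mathcal E\setminus A_c)\le\kappa_c. \tag{2}$$

*Then, with $c_l(y)$ the cell of $\mathcal P_l$ containing $y$,*
$$E\sup_{y\in\mathcal Y}|X(y)|\le C\Big(\nu\big[G\mathbf 1\{G>s_0\}\big]+ns_L+\sup_{y\in\mathcal Y}\sum_{l=0}^Ls_l\,\kappa_{c_l(y)}\Big).$$

For independent summands, chaining with truncated distances goes back to Andersen et al. (1988). It underlies the theory of infinitely divisible processes (Talagrand, 2021; Bednorz and Martynek, 2022). What is new here is that the bound holds for $X$, which is not given as a sum over random pairs.

## 4 Functional CLTs and targeted inference

Section 4.1 gives a functional CLT for fixed data, with an arbitrary normalization. Section 4.2 returns to independent observations and the rate $\sqrt n$.

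### 4.1 A functional CLT at the rate of the design

Let $(\mathcal F,d)$ be a totally bounded semimetric space. For each $N$, consider a Hermitian projection kernel $K_N$ and a bounded family $(y_{N,f})_{f\in\mathcal F}$ in $\mathbb R^N$. Define $\nu_N$, $G_N$ and $\mathcal N_N$ accordingly, and put $X_N(f)=X(y_{N,f})$. The main case is $X_N=r_N(P_n^{HT}-P_N)$ for some rate $r_N$. We make three assumptions.

**B1.** For every $\varepsilon>0$, $\nu_N[G_N^2\mathbf 1\{G_N>\varepsilon\}]\to0$.

**B2.** $\lim_{\delta\to0}\limsup_N\int_0^\delta\sqrt{\log\mathcal N_N(\varepsilon)}\,d\varepsilon=0$.

**B3.** The covariance function of $X_N$ converges pointwise to a finite function $\Sigma$, and
$$\lim_{\delta\to0}\limsup_N\sup_{d(f,g)\le\delta}\operatorname{Var}\big(X_N(f)-X_N(g)\big)=0 .$$

**Theorem 4.** *Under B1, B2 and B3, $X_N$ converges in law in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process with covariance $\Sigma$.*

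All three assumptions involve the design only through the $\pi_i$ and $\pi_{ij}$. Earlier functional CLTs for survey designs concern the square-root rate (Bertail et al., 2017; Boistard et al., 2017; Han and Wellner, 2021). The finite-dimensional CLTs of Soshnikov (2002, Theorem 1) and Michelen and Sahasrabudhe (2019) need the standard deviation to be large compared with the summands. Assumption B1 only asks this of their differences, on average under $\nu_N$.

### 4.2 The assumption needed for the TMLE

Now let $O_1,O_2,\dots$ be independent with law $P_0$. The kernel may depend measurably on $O_1,\dots,O_N$. Assumption A1 of Chambaz, Joly and Mary (2018) requires that $\sqrt n(P_n^{HT}-P_0)$ converge in law in $\ell^\infty(\mathcal F)$ to a centered Gaussian process.

**Proposition 5.** *Suppose that $n\to\infty$, $n/N\to0$, and that the Hermitian projection kernels satisfy $\min_i\pi_i\ge c_0n/N$ for a constant $c_0>0$. Let $\mathcal F$ be countable, with a finite bracketing entropy integral in $L^2(P_0)$. Assume that, for all $f,g\in\mathcal F$, $n$ times the design covariance of $P_n^{HT}f$ and $P_n^{HT}g$ converges in probability to a constant $\Sigma(f,g)$. Then A1 holds with covariance $\Sigma$.*

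*The assumption on the covariances holds for the following stratified designs. A summary $V$ of $O$ takes finitely many values, $K$ depends on $V_1,\dots,V_N$ only, $K_{ij}=0$ if $V_i\ne V_j$, and $\pi_i=nh(V_i)/(NP_Nh)$ with $h>0$ and $P_0h=1$. In that case,*
$$\Sigma(f,g)=E_{P_0}\big[\operatorname{Cov}_{P_0}(f,g\mid V)/h(V)\big].$$

This answers both questions recalled in the introduction. The ratio $n/N$ may vanish at any speed, and $L^2(P_0)$ brackets suffice. Under their assumptions A2 and A3, the confidence intervals of Chambaz, Joly and Mary (2018, Proposition 0.1) are therefore valid in this setting.

## 5 Example: functions of the summary measure

Functions of the summary alone are degenerate at rate $\sqrt n$ when the design balances the summary well. Our results treat them at their own scale.

Let $V_1,\dots,V_N\in\mathbb R^d$ and let $K$ be a Hermitian projection kernel with $\pi_i=n/N$. Let $\tau$ be the root mean squared error of the estimator of the mean summary,
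$$\tau^2=E|P_n^{HT}V-P_NV|^2=n^{-2}\nu|\nabla V|^2,$$
and assume $\tau>0$. If the average of $|V_j-V_i|^2$ under $\nu$ is $O(n^{-2/d})$, then $\tau=O(n^{-1/2-1/d})$.

**Proposition 6.** *Assume one of the following:*

*(i) $d=1$, and $\mathcal F$ consists of the convex 1-Lipschitz functions on $\mathbb R$ that vanish at $0$;*

*(ii) all $V_i$ lie in $[0,1]^d$, and $\mathcal F$ is the unit Hölder ball of order $1+\alpha$, with $\alpha>d/2$.*

*Then*
$$E\sup_{f\in\mathcal F}\big|(P_n^{HT}-P_N)f(V)\big|\le C'\tau,$$
*where $C'$ is universal in case (i) and depends only on $(d,\alpha)$ in case (ii).*

So whatever accuracy such a design achieves for the mean of $V$, it achieves uniformly over these infinite-dimensional classes.

## 6 Proofs

### 6.1 Truncating inside a determinant

**Doubling.** Let $S'$ be an independent copy of $S$, and $X'$ the corresponding process. Consider the $2N\times N$ matrix
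$$U=\begin{pmatrix}K\\ I-K\end{pmatrix},$$
with rows labelled $(i,1)$ and $(i,2)$. Then $U^*U=I$, and $UU^*$ is block diagonal with blocks $K$ and $I-K$. Doubling a system to obtain a localized orthonormal basis is a familiar device for free fermions (Hastings, 2008).

The complement of $S'$ is determinantal with kernel $I-K$. Hence
$$T=(S\times\{1\})\cup(S'^{\,c}\times\{2\})$$
is determinantal with kernel $UU^*$. This means that $P(T=t)=|\det U_t|^2$ for every set $t$ of $N$ rows. See Lyons (2003) for these standard facts.

**Assignments.** An assignment is an injective map $\omega$ from columns to rows such that $U_{\omega(j),j}\ne0$ for all $j$. We say that $\omega$ *uses* the pair $(j,i)$ if $i\ne j$ and $\omega(j)\in\{(i,1),(i,2)\}$. Such a pair lies in $\mathcal E$.

For a function $g$ on $\mathcal E$, let $g\langle\omega\rangle$ be the sum of $g$ over the pairs used by $\omega$. If $\omega$ has range $T$, then
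$$(\nabla y)\langle\omega\rangle=\sum_{i\in S}y_i+\sum_{i\notin S'}y_i-\sum_jy_j=X(y)-X'(y). \tag{3}$$

**Amplitudes.** For a complex function $F$ of assignments, define
$$\Gamma[F](t)=\sum_{\omega\text{ with range }t}\operatorname{sgn}(\omega)F(\omega)\prod_jU_{\omega(j),j},$$
where $\operatorname{sgn}(\omega)$ is the sign of $\omega$ in the expansion of $\det U_t$. Write $\|\Gamma[F]\|_2^2=\sum_t|\Gamma[F](t)|^2$. Since $\Gamma[1](t)=\det U_t$, we have, for $\theta>0$,
$$P\big(|\Gamma[F](T)|\ge\theta\,|\Gamma[1](T)|\big)\le\theta^{-2}\|\Gamma[F]\|_2^2. \tag{4}$$

For $w:\mathcal E\to\mathbb C$, let $F_w(\omega)$ be the product of $w$ over the pairs used by $\omega$. Then $\Gamma[F_w](t)=\det U^w_t$, where $U^w$ is obtained by multiplying both entries $U_{(i,\cdot),j}$ by $w(j,i)$ for each $(j,i)\in\mathcal E$. Column $j$ of $U^w$ has squared norm
$$1+4\sum_i\nu_{(j,i)}\big(|w(j,i)|^2-1\big).$$
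The Cauchy–Binet formula and Hadamard's inequality give
$$\|\Gamma[F_w]\|_2\le\exp\big(2\nu[|w|^2-1]\big). \tag{5}$$

The next lemma extends (5) to cutoffs. Let $\chi(x)=\min\{1,(2-|x|)_+\}$.

**Lemma 7.** *Let $\mathcal E_0\subset\mathcal E$, and let $J(\omega)$ be the indicator that $\omega$ uses no pair of $\mathcal E_0$.*

*(a) If $p=\nu(\mathcal E_0)\le1/4$, then $\|\Gamma[1-J]\|_2\le2e^2\sqrt p$.*

*(b) Let $g_0,\dots,g_l$ be real functions on $\mathcal E$, let $a_0,\dots,a_l>0$, and put $\chi_k(\omega)=\chi(g_k\langle\omega\rangle/a_k)$. For $\lambda\ge1/a_l$,*
$$\big\|\Gamma[J\chi_0\cdots\chi_{l-1}(1-\chi_l)]\big\|_2\le2\cdot3^l\exp\Big(-\lambda a_l+2\max_\pm\nu\big[e^{\pm2\lambda g_l}-1\big]\Big).$$

*Proof.* (a) We may assume $p>0$. Let $Q(\omega)$ count the pairs of $\mathcal E_0$ used by $\omega$. By (5), the vector-valued polynomial
$$\Gamma[\zeta^Q]=\sum_k\zeta^k\,\Gamma[\mathbf 1\{Q=k\}]$$
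has norm at most $e^2$ on the circle $|\zeta|=p^{-1/2}$. By Cauchy's estimate, its $k$th coefficient has norm at most $e^2p^{k/2}$. Sum over $k\ge1$.

(b) The function $\Lambda(x)=(1-|x|)_+$ is a characteristic function, and $\chi(x)=2\Lambda(x/2)-\Lambda(x)$. So $\chi(x/a_k)$ is an integral of the functions $e^{\mathrm i\theta x}$ against a measure of total variation at most $3$.

Next, $1-\chi(x/a_l)=q(x)+q(-x)$, where $q(x)=[(x-a_l)_+-(x-2a_l)_+]/a_l$. Fourier inversion gives
$$x_+=\frac1{2\pi}\int\frac{e^{(\lambda+\mathrm i\theta)x}}{(\lambda+\mathrm i\theta)^2}\,d\theta .$$
Thus $q$ is an integral of the functions $e^{(\lambda+\mathrm i\theta)x}$ against a measure of total variation at most $e^{-\lambda a_l}/(\lambda a_l)\le e^{-\lambda a_l}$.

Multiplying these representations writes $J\chi_0\cdots\chi_{l-1}(1-\chi_l)$ as an integral of functions $F_w$ with $|w|=\mathbf 1_{\mathcal E\setminus\mathcal E_0}e^{\pm\lambda g_l}$. The total variation is at most $2\cdot3^le^{-\lambda a_l}$. Conclude by the linearity of $\Gamma$ and (5). ∎

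### 6.2 Proof of Proposition 3

Put
$$b=G\mathbf 1\{G>s_0\}+s_L,\qquad \rho=\nu b+\sup_y\sum_{l=0}^Ls_l\kappa_{c_l(y)},$$
and assume $\rho<\infty$. By Jensen's inequality and the symmetry of $X-X'$, it suffices to prove
$$E\Big(\sup_y[X(y)-X'(y)]\Big)_+\le C\rho. \tag{6}$$

**The chain.** Fix $y\in\mathcal Y$. Denote by $y^l$, $A_l$, $\kappa_l$ the objects attached to $c_l(y)$. Set $B_l=A_0\cap\dots\cap A_l$ and $\bar\kappa_l=\kappa_0+\dots+\kappa_l$. For $1\le l\le L$, define
$$g_l=\nabla(y^l-y^{l-1})\,\mathbf 1_{B_l}+s_{l-1}\mathbf 1_{B_{l-1}\setminus B_l}.$$
This function depends on $y$ only through $c_1(y),\dots,c_l(y)$.

The sum $\sum_{l\ge1}g_l$ vanishes outside $B_0$. It equals $\nabla y^{k-1}+s_{k-1}$ on $B_{k-1}\setminus B_k$, and $\nabla y^L$ on $B_L$. Hence (2) gives
$$\nabla y\le b+\sum_{l=1}^Lg_l. \tag{7}$$
From (2) and the symmetry of $B_l$, we also get
$$|g_l|\le3s_l,\qquad0\le\nu g_l\le2s_l\bar\kappa_l,\qquad\nu g_l^2\le8s_l^2\bar\kappa_l. \tag{8}$$

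**The cutoffs.** Fix $u\ge1$. Apply Lemma 7 with
$$\mathcal E_0=\{b>u\rho\},\qquad g_0=b\mathbf 1\{b\le u\rho\},\qquad a_0=2u\rho,\qquad a_l=48us_l\bar\kappa_l\quad(l\ge1).$$
Write $R_l=J\chi_0\cdots\chi_{l-1}(1-\chi_l)$.

For $l=0$, take $\lambda=(1+\log u)/(2u\rho)$. By convexity, $e^{2\lambda g_0}-1\le eg_0/\rho$. Since $0\le g_0\le b$ and $\nu b\le\rho$, the lemma yields
$$\|\Gamma[R_0]\|_2\le C/u. \tag{9}$$

For $l\ge1$, take $\lambda=1/(6s_l)$, so that $\lambda a_l=8u\bar\kappa_l$. By (8) and the bound $e^x\le1+x+x^2$ on $[-1,1]$,
$$2\nu[e^{\pm2\lambda g_l}-1]\le4\lambda\nu g_l+8\lambda^2\nu g_l^2\le4\bar\kappa_l .$$
Therefore
$$\|\Gamma[R_l]\|_2\le2\cdot3^le^{-4u\bar\kappa_l}. \tag{10}$$

**The union bound.** We have the identity
$$1=(1-J)+\sum_{l=0}^LR_l+J\chi_0\cdots\chi_L .$$
Suppose that the last product is nonzero at $\omega$. Then (7) and $\sum_ls_l\bar\kappa_l\le2\rho$ give
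$$(\nabla y)\langle\omega\rangle\le\sum_{l=0}^Lg_l\langle\omega\rangle\le2\sum_{l=0}^La_l\le196u\rho .$$

Now suppose that $X(y)-X'(y)>196u\rho$. By (3), the last product vanishes at *every* assignment with range $T$. Hence
$$\Gamma[1](T)=\Gamma[1-J](T)+\sum_{l=0}^L\Gamma[R_l](T).$$
So either $|\Gamma[1-J](T)|\ge\frac12|\Gamma[1](T)|$, or $|\Gamma[R_l](T)|\ge2^{-l-2}|\Gamma[1](T)|$ for some $l$.

The functions $J$ and $R_0$ do not depend on $y$, and $R_l$ depends on it only through $(c_1(y),\dots,c_l(y))$. Assume first that $\nu(b>u\rho)\le1/4$. Then (4), Lemma 7(a), (9) and (10) give
$$P\Big(\sup_y[X(y)-X'(y)]>196u\rho\Big)\le C\nu(b>u\rho)+\frac C{u^2}+64\sum_{l=1}^L36^l\sum_{(c_1,\dots,c_l)}e^{-8u\bar\kappa_l}.$$
The inner sum runs over the tuples of cells that arise from some $y$. If $\nu(b>u\rho)>1/4$, the same bound is trivial.

Since $\bar\kappa_l\ge l+1$, we have $8u\bar\kappa_l\ge\bar\kappa_l+4l+u$. Moreover, $\sum_{(c_1,\dots,c_l)}e^{-\bar\kappa_l}\le1$ and $36<e^4$. The last term is therefore at most $Ce^{-u}$. Finally, $\int_1^\infty\nu(b>u\rho)\,du\le\nu b/\rho\le1$. Integrating over $u\ge1$ proves (6). ∎

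### 6.3 Proof of Theorem 1

Write $\|v\|=\max_{y\in\mathcal Y}\langle y,v\rangle$, with $\mathcal Y=-\mathcal Y$ compact. Fix $m>E\|Z\|$. We construct partitions for Proposition 3, with $s_0=2m$.

For symmetric $A\subset\mathcal E$, put $Z_A=\sum_{e\in A}\xi_ez_e$. The vector $Z-Z_A$ is centered and independent of $Z_A$, so
$$E\|Z_A\|\le m. \tag{11}$$

**Step 1: level zero.** We have $Z=\sum\zeta_ez_e$, where the sum runs over unordered pairs and the variables $\zeta_e=\xi_e-\xi_{\bar e}$ are independent and symmetric. Note that $G(e)=\|z_e\|$. Jensen's inequality, applied conditionally on the $|\zeta_e|$, gives $E\max_e|\zeta_e|G(e)\le m$.

Also, $P(\zeta_e\ne0)\ge2\nu_ee^{-2\nu_e}\ge\nu_e$. Hence the nonincreasing function $\psi(r)=1-\exp(-\nu(G>r)/2)$ satisfies $\int_0^\infty\psi\le m$. For $r\ge2m$, it follows that $\psi(r)\le1/2$, and so $\nu(G>r)\le4\psi(r)$. Therefore
$$\nu[G\mathbf 1\{G>2m\}]\le4\Big(2m\,\psi(2m)+\int_{2m}^\infty\psi\Big)\le4m,\qquad\nu(G>2m)\le2. \tag{12}$$

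Let $A_0=\{G\le2m\}$. For $y\in\mathcal Y$, put $W=\langle y,Z_{A_0}\rangle$ and $v=EW^2$. Then $E|W|\le m$ and $EW^4\le3v^2+4m^2v$. Hölder's inequality $v^3\le(E|W|)^2EW^4$ yields
$$\nu\big[|\nabla y|^2\mathbf 1_{A_0}\big]=v\le4m^2. \tag{13}$$
So (2) holds at level zero with cost $3$.

**Step 2: brackets indexed by few pairs.** As in the container method (Balogh et al., 2015; Saxton and Thomason, 2015), a short list of pairs will determine a bracket.

Let $\Phi(v)=E\|v+Z\|$. For a finite multiset $D$ of elements of $\mathcal E$, put
$$z_D=\sum_{e\in D}z_e,\qquad\beta_D(e)=\Phi(z_D+z_e)-\Phi(z_D),\qquad\Delta_D(e)=\beta_D(e)+\beta_D(\bar e).$$
By convexity, $\Delta_D\ge0$. Choose a random $y^*\in\mathcal Y$ with $\langle y^*,z_D+Z\rangle=\|z_D+Z\|$. A Poisson variable $\xi$ of mean $a$ satisfies $aE\varphi(\xi+1)=E[\xi\varphi(\xi)]$. Thus
$$\nu\beta_D=E\sum_e\xi_e\big(\|z_D+Z\|-\|z_D+Z-z_e\|\big)\le E\langle y^*,Z\rangle\le m,$$
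and $\nu\Delta_D\le2m$.

For $y\in\mathcal Y$ and $l\ge1$, let $D_l(y)$ minimize
$$D\mapsto\Phi(z_D)-\langle y,z_D\rangle+s_l|D|/4 .$$
This expression is at least $s_l|D|/4$, and it is at most $m$ at $D=\emptyset$. So a minimizer exists, and the minimum $v_l$ lies in $[0,m]$. Using $D_l(y)$ as a competitor at level $l+1$ gives $v_{l+1}\le v_l-s_l|D_l(y)|/8$. Hence
$$\sum_{l\ge1}s_l|D_l(y)|\le8m. \tag{14}$$

Fix $l\ge1$ and $D$. Write $s=s_l$, so that $s\le m$, and let $\mathcal Y_D=\{y:D_l(y)=D\}$. For $y\in\mathcal Y_D$, adding $e$ or $\bar e$ to $D$ cannot lower the minimized expression. This gives
$$-\beta_D(\bar e)-s/4\le\nabla y(e)\le\beta_D(e)+s/4 .$$
Define the symmetric set $A=A_0\cap\{\Delta_D\le s/2\}$. Then
$$|\nabla(y-y')|\le s\ \text{ on }A\quad(y,y'\in\mathcal Y_D),\qquad\nu(\mathcal E\setminus A)\le2+4m/s\le6m/s. \tag{15}$$

**Step 3: covering in $L^2(\nu)$.** We show that $\mathcal U=\{\mathbf 1_A\nabla y:y\in\mathcal Y_D\}$ is covered by at most $e^{12m/s}$ balls of $L^2(\nu)$ with radius $r_0=\sqrt{32ms}$ and centers in $\mathcal U$. This is a Sudakov-type bound. We prove it by a testing argument, in the spirit of Liu and Zadik (2026).

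Let $r\ge r_0$. Suppose that $u_1,\dots,u_M\in\mathcal U$ lie within distance $r$ of $u_0\in\mathcal U$ and have mutual distances greater than $r/2$. Put $w_k=u_k-u_0$ and $\lambda=32m/r^2$. By (15), $|\lambda w_k|\le1$.

Let $Q_k$ be the law under which the $\xi_e$ are independent Poisson variables with means $\nu_e(1+\lambda w_k(e))$. Thus $Q_0$ is their original law. For $k\ge1$, let $\Omega_k$ be the event that $k$ is the unique maximizer, over $1\le j\le M$, of the score
$$\sum_ew_j(e)\xi_e-\frac\lambda2\nu w_j^2 .$$

Under $Q_k$, let $\tilde\xi$ be $\xi$ minus its mean. Since $\nu w_j=0$, the score of $j$ minus that of $k$ equals
$$\sum_e(u_j-u_k)(e)\,\tilde\xi_e-\frac\lambda2\nu|u_j-u_k|^2 .$$
Outside $\Omega_k$, the nonnegative variable $\max_j\sum_e(u_j-u_k)(e)\tilde\xi_e$ is therefore at least $\lambda r^2/8=4m$.

The expectation of this variable is at most $2m$. Indeed, the means under $Q_k$ are at most $2\nu_e$. Adding independent centered Poisson variables turns $\tilde\xi$ into a sum of two centered copies of the original $\xi$. Jensen's inequality and (11) then give the bound. Consequently, $Q_k(\Omega_k)\ge1/2$.

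The second moment of $dQ_k/dQ_0$ under $Q_0$ is $\exp(\lambda^2\nu w_k^2)\le\exp(1024m^2/r^2)$. By the Cauchy–Schwarz inequality, $Q_0(\Omega_k)\ge\frac14\exp(-1024m^2/r^2)$. The events $\Omega_k$ are disjoint, so
$$M\le4\exp(1024m^2/r^2).$$
Taking a maximal separated set, we cover the part of $\mathcal U$ in the ball of radius $r$ by that many balls of radius $r/2$.

By (13), $\mathcal U$ has diameter at most $4m$. Let $j_0\ge0$ be the least integer with $2^{j_0}r_0\ge4m$, so that $4^{j_0}\le2m/s$. Apply the covering bound successively with $r=2^{j_0}r_0,\dots,2r_0$. The total number of balls is at most
$$\frac{2m}s\exp\Big(\frac{32m}{3s}\Big)\le e^{12m/s}.$$

**Step 4: conclusion.** Define $\mathcal P_l$ by splitting each $\mathcal Y_D$ according to these balls. For each resulting cell $c$, let $y_c\in\mathcal Y_D$ correspond to the center of its ball, and set
$$A_c=A,\qquad\kappa_c=38m/s_l+|D|\log(2N^2).$$
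Condition (2) follows from (15) and $r_0^2/s_l^2=32m/s_l$. There are at most $N^{2k}$ multisets of size $k$, so $\sum_ce^{-\kappa_c}\le2e^{-26m/s_l}\le1$.

Take $L=\lceil\log_2N\rceil$. Then $ns_L\le2m$, and (14) gives
$$\sum_{l=0}^Ls_l\kappa_{c_l(y)}\le6m+38mL+8m\log(2N^2).$$
Proposition 3 and (12) yield $E\|\eta-\pi\|\le Cm\log N$. Let $m$ decrease to $E\|Z\|$. ∎

### 6.4 Proof of Theorem 2

Put $\varepsilon_k=2^{-k}\delta$ and $\sigma_k=\varepsilon_k/\sqrt{\mathcal H(\varepsilon_k)}$. The sequence $(\sigma_k)$ decreases to $0$. Take $s_0=\sigma_0$.

At level zero, take the cost $\kappa_0=\delta^2/s_0^2+\nu(G>s_0)$. Then (2) holds, and
$$s_0\kappa_0\le\delta\sqrt{\mathcal H(\delta)}+\nu[G\mathbf 1\{G>s_0\}] .$$

For $l\ge1$, define $k=k(l)$ by $\sigma_{k+1}<s_l\le\sigma_k$. Let $\mathcal P_l$ be a partition achieving $\mathcal N(\varepsilon_k)$. Choose any $y_c\in c$, and set $A_c=\{\Delta_c\le s_l\}$ and $\kappa_c=\varepsilon_k^2/s_l^2$. The left side of the second inequality in (2) is at most $\nu\min\{\Delta_c^2/s_l^2,1\}\le\kappa_c$. Moreover, $\kappa_c\ge\mathcal H(\varepsilon_k)$, so the conditions on the costs hold.

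Summing a geometric series for each $k$ gives
$$\sum_{l\ge1}\frac{\varepsilon_{k(l)}^2}{s_l}\le\sum_{k\ge0}\frac{2\varepsilon_k^2}{\sigma_{k+1}}=8\sum_{k\ge1}\varepsilon_k\sqrt{\mathcal H(\varepsilon_k)}\le16\int_0^\delta\sqrt{\mathcal H(\varepsilon)}\,d\varepsilon. \tag{16}$$
Apply Proposition 3 and let $L\to\infty$. ∎

### 6.5 Proof of Theorem 4

We begin with a lemma for the finite-dimensional laws.

**Lemma 8.** *Let $y=y_N$ satisfy $\nu_N|\nabla y|^2\to\sigma^2<\infty$ and $\nu_N[|\nabla y|^2\mathbf 1\{|\nabla y|>\varepsilon\}]\to0$ for all $\varepsilon>0$. Then $X(y)$ converges in law to the centered normal law with variance $\sigma^2$.*

*Proof.* Write $K=WW^*$ with $W^*W=I_n$. Let $Y=\operatorname{diag}(y)$ and $K(t)=e^{-\mathrm itY}Ke^{\mathrm itY}$. By the Cauchy–Binet formula,
$$|Ee^{\mathrm itX(y)}|^2=|\det(W^*e^{\mathrm itY}W)|^2=\det(I_n-M),\qquad M=W^*(K-K(t))W .$$
The matrix $M$ is positive semidefinite. By the assumptions,
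$$\operatorname{tr}M=2\nu_N[1-\cos(t\nabla y)]\to t^2\sigma^2 .$$

Its operator norm is at most $|t|\,\|YK-KY\|_{\rm op}$, and we claim that this tends to $0$. Fix $\varepsilon>0$. The matrix $\varepsilon[K(-1/\varepsilon)-K(1/\varepsilon)]/(2\mathrm i)$ has operator norm at most $\varepsilon$. Its squared Hilbert–Schmidt distance to $YK-KY$ is
$$2\nu_N\big|\nabla y-\varepsilon\sin(\nabla y/\varepsilon)\big|^2\le2\nu_N\big[|\nabla y|^2\min\{4,|\nabla y|^4/\varepsilon^4\}\big]\to0 .$$
This proves the claim. Hence $|Ee^{\mathrm itX(y)}|^2\to e^{-t^2\sigma^2}$.

The variables $X(y)$ are bounded in $L^2$, so they are tight and every subsequential limit is centered. The difference of two independent copies of such a limit is normal with variance $2\sigma^2$. By Cramér's decomposition theorem, the limit itself is normal with variance $\sigma^2$. ∎

By B1 and B3, the lemma applies to every fixed linear combination of the $y_{N,f}$. So the finite-dimensional laws converge.

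It remains to prove asymptotic equicontinuity (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.7). Fix a small $\delta>0$. By B3, there is $\delta'>0$ such that, for large $N$, all variances in the class
$$\{y_{N,f}-y_{N,g}:d(f,g)\le\delta'\}$$
are at most $\delta^2$. This class has envelope at most $2G_N$ and bracketing numbers at most $\mathcal N_N(\varepsilon/2)^2$.

Apply Theorem 2 to it. By B2, the threshold in the envelope term stays bounded away from zero as $N\to\infty$. By B1, that term therefore vanishes. By B2 again, the upper limit of the integral term tends to $0$ with $\delta$. ∎

### 6.6 Proof of Proposition 5

By Ossiander's theorem and $n/N\to0$, $\sqrt n(P_N-P_0)$ tends to zero in probability in $\ell^\infty(\mathcal F)$. It is thus enough to study
$$X(y_f)=\sqrt n(P_n^{HT}-P_N)f,\qquad y_f(i)=\frac{\sqrt n\,f(O_i)}{N\pi_i}.$$

For a function $\phi\ge0$ of $O$, put $\phi^\sharp(i,j)=y_\phi(i)+y_\phi(j)$. Then $|\nabla y_f|\le\phi^\sharp$ whenever $|f|\le\phi$. The marginals of $\nu$ are at most $\pi_i/2$, and $c_0n/N\le\pi_i\le1$. Hence, for $s>0$,
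$$\nu\min\{(\phi^\sharp/s)^2,1\}\le2\sum_{i=1}^N\min\Big\{\frac{\phi(O_i)^2}{c_0Ns^2},1\Big\}, \tag{17}$$
$$\nu\big[(\phi^\sharp)^2\mathbf 1\{\phi^\sharp>s\}\big]\le\frac4{c_0}P_N\big[\phi^2\mathbf 1\{\phi>c_0s\sqrt n/2\}\big]. \tag{18}$$

**Finite-dimensional laws.** If $P_0\phi^2<\infty$, the right side of (18) tends to $0$ in mean. So, for each linear combination of elements of $\mathcal F$, the assumptions of Lemma 8 hold in probability. We apply the lemma conditionally on the data, along almost surely convergent subsequences. Dominated convergence then gives the convergence of the finite-dimensional laws.

**Equicontinuity.** Let $\mathcal F_\delta=\{f-g:f,g\in\mathcal F,\ P_0(f-g)^2\le\delta^2\}$. This class has a square-integrable envelope. We repeat Section 6.4 conditionally on the data, with $\mathcal H$ and the partitions now coming from $L^2(P_0)$ brackets of $\mathcal F_\delta$. Only the costs need to change.

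We use the following consequence of the exponential moment bound. If each of $\Sigma_1,\dots,\Sigma_M$ is a sum of independent $[0,1]$-valued variables, then
$$E\max_j\Sigma_j\le2\max_jE\Sigma_j+\log M. \tag{19}$$

At level $l\ge1$, let $\phi_c$ be the width of the bracket of cell $c$, so that $P_0\phi_c^2\le\varepsilon_{k(l)}^2$ and $\Delta_c\le\phi_c^\sharp$. Give every cell of this level the cost
$$\kappa_l=\mathcal H(\varepsilon_{k(l)})+\max_c\nu\min\{(\phi_c^\sharp/s_l)^2,1\}.$$
By (17) and (19), $E\kappa_l\le C\varepsilon_{k(l)}^2/(c_0s_l^2)$.

At level zero, take
$$\kappa_0=1+\nu(G>s_0)+\sup_{f\in\mathcal F_\delta}\nu\min\{|\nabla y_f|^2/s_0^2,1\}.$$
Within each bracket of size $\delta$, all the $|f|$ are bounded by one function of $L^2(P_0)$ norm at most $2\delta$. The same argument therefore gives $E\kappa_0\le C\mathcal H(\delta)/c_0+E\nu(G>s_0)$.

Proposition 3 and (16) now yield
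$$E\sup_{f\in\mathcal F_\delta}|X(y_f)|\le\frac C{c_0}\int_0^\delta\sqrt{\mathcal H(\varepsilon)}\,d\varepsilon+C\,E\nu[G\mathbf 1\{G>s_0\}] .$$
For fixed $\delta$, the last term vanishes as $N\to\infty$, by (18) applied to the envelope. The $\varepsilon$-bracketing number of $\mathcal F_\delta$ is at most the square of the $\varepsilon/2$-bracketing number of $\mathcal F$. So the integral tends to $0$ with $\delta$, and A1 follows.

**Stratified designs.** Put $\tilde f=f-E_{P_0}[f\mid V]$ and $Y=\operatorname{diag}(y_{\tilde f})$. Every pair in $\mathcal E$ lies within a stratum, so $\nabla y_f=\nabla y_{\tilde f}$. The design variance of $X(y_f)$ is then
$$\sum_i\pi_iy_{\tilde f}(i)^2-\operatorname{tr}(KYKY).$$
The first term equals $P_Nh\cdot P_N(\tilde f^2/h)$, which converges to $\Sigma(f,f)$. The trace is nonnegative. Conditioning on $V_1,\dots,V_N$ shows that its expectation is $(n/N)P_0\tilde f^2$, which tends to $0$. Polarization gives the covariances. ∎

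### 6.7 Proof of Proposition 6

Put $y_f(i)=f(V_i)/(n\tau)$ and $M(e)=|\nabla V(e)|/(n\tau)$, so that $\nu M^2=1$. In both cases, $G$ is at most a constant times $M$. By Theorem 2, it suffices to show that $\log\mathcal N(\varepsilon)\le C'\varepsilon^{-a}$ for some $a<2$.

(i) Let $Q$ be the mixture, with weights $\nu_eM(e)^2$, of the uniform laws on the segments joining $V_i$ to $V_j$. Suppose that the right derivatives of $f$ and $g$ lie in a common bracket of width $\phi$. Then $|\nabla(y_f-y_g)(e)|$ is at most $M(e)$ times the average of $\phi$ over the segment. By Jensen's inequality, the corresponding cell satisfies $\nu\Delta_c^2\le Q\phi^2$. Monotone functions with values in $[-1,1]$ have bracketing entropy at most $C/\varepsilon$ in $L^2(Q)$, uniformly in $Q$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). So we may take $a=1$.

(ii) We have $|\nabla(y_f-y_g)|\le M\,\|\operatorname{grad}(f-g)\|_\infty$. The gradients have entropy at most $C'\varepsilon^{-d/\alpha}$ in the supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). So we may take $a=d/\alpha<2$. ∎
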